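# Tight Bounds for Wireless Capacity with Correlated Channel Availabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed capacity maximization for $n$ links and $k$ channels when the channels available to each link change randomly from slot to slot. Dams, Hoefer, and Kesselheim showed that sleeping-expert learning yields an $O(C)$-approximation in $C$-independent conflict graphs, provided that availabilities are independent among links. They left open what is possible without this assumption.

We give a simple learning protocol that works for every joint distribution. It achieves an $O(C+\sqrt{Cd})$-approximation, where $d\le n-1$ measures how much a link is correlated with the links it conflicts with. This factor is optimal for all $C$ and $d$ among all distributed protocols. For constant $C$, it is constant under bounded correlation and $O(\sqrt n)$ under arbitrary correlation, where the no-ordering-regret property can lose a factor of $n$. A link only needs to learn whether its own transmissions succeed, and the additive loss over $T$ slots is $O(nk\log T)$ with high probability.

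## 1 Introduction

Secondary users of a licensed band may transmit only where and when the primary users are idle. The channels open to a secondary link therefore vary over time. They also vary in a correlated way, because a single primary user that becomes active removes a channel from all links in its vicinity.

We consider the model of Dams, Hoefer, and Kesselheim [6] for this scenario. There are $n$ sender-receiver pairs, called links, and $k$ channels. In each slot, every link is told its own available channels and transmits on at most one of them. A weighted conflict graph determines which transmissions succeed. Links exchange no messages, and their only feedback is the success or failure of their own attempts. The benchmark is a central scheduler that sees all availabilities and maximizes the number of successes in every slot.

The main theorem of [6] states that no-ordering-regret learning converges to an $O(C)$-approximation if availabilities are independent among links. Here $C$ is a parameter of the conflict graph, which is constant for unit-disk graphs and for the SINR model with uniform power. The same paper shows that under correlation, zero ordering regret is compatible with a loss of a factor of $n$. It names the removal of the independence assumption as a major open problem and asks how performance depends on the amount of correlation.

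We answer both questions. The linear loss turns out to be a limitation of the regret condition. The loss that no protocol can avoid grows only with the square root of the correlation.

### 1.1 Contribution and Related Work

We measure correlation by a parameter $d$. It is $0$ for pairwise independent links, and it never exceeds the largest number of other links on which one link depends. Our main result, Theorem 1 in Section 3, is a protocol with approximation factor $O(C+\sqrt{Cd})$. In Section 5 we prove a matching lower bound for all $C$ and $d$. It holds even for protocols that know the instance, share random bits, and see the entire past.

| Availabilities | Shown in [6] | This paper |
|---|---|---|
| independent | $O(C)$ | $\Theta(C)$, pairwise independence suffices |
| $d$-correlated | no upper bound | $\Theta(C+\sqrt{Cd})$ |
| arbitrary, $C=O(1)$ | $\Omega(n)$ for no-ordering-regret | $\Theta(\sqrt n)$ |

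The protocol also converges faster. The analysis in [6] requires average regret below $1/(4n)$, which corresponds to a constant additive error per slot. When links only observe their own attempts, this takes order $n^2k$ slots, even at the near-optimal regret rate $\tilde O(\sqrt{kT})$ obtained later by Schneider and Zimmert [15]. Our protocol reaches the same accuracy after $O(nk\log(nk))$ slots. Unlike the bound in [6], ours does not depend on the smallest availability probability.

The protocol is tuned using upper bounds on $C$ and $d$. Without them, we lose a factor of $O(\log^3(2+d))$. With a shared coin, the $O(\sqrt{Cn})$ bound extends to adversarial availabilities. In Section 4 we return to arbitrary no-ordering-regret algorithms and show that their worst-case factor is $\Theta(C+d)$.

The game-theoretic approach to capacity maximization is due to Andrews and Dinitz [1], Dinitz [7], and Ásgeirsson and Mitra [2]. From [2,6,7] we take the plan of first relating successes to attempts and then relating attempts to the optimum. From [6] we also take the averaged optimum. Ordering regret for stochastic action sets was studied by Kanade et al. [13]. For a single channel, Dams et al. [5] allow a jammer that may be correlated among links, with a factor that depends on the unjammed fraction of time. Kalør et al. [12] give heuristics for random access with correlated activity. Multiplicative adjustment of access probabilities and logarithmic potentials are standard tools, see, e.g., [3,14].

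Bounds of order $\sqrt n$ are known in related one-shot problems. Dobzinski, Nisan, and Oren [8] obtain them for simultaneous bipartite matching, and our Theorem 4 is a direct adaptation of their hard distribution. Fujii [10] proves a $\Theta(\sqrt n)$ gap between local and central decisions for monotone submodular welfare under correlated priors. These upper bounds do not apply here, since an additional transmission can destroy other successes. Our main new idea is to learn at a rate so low that correlated interference is negligible, and then to reuse the learned weights at a higher rate while ignoring the feedback.

## 2 Formal Description

### 2.1 General Problem Statement

Let $V$ be the set of $n$ links and $K$ the set of $k$ channels. The *conflict graph* has a weight $b_u(v)\ge0$ for each ordered pair of distinct links. A transmission of $v$ succeeds if and only if $\sum_u b_u(v)\le 1$, where $u$ ranges over the other links transmitting on the same channel. A set of links is *feasible* if all of them succeed when they share a channel.

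We put $a_u(v)=\min\{1,b_u(v)\}$ and $a_v(v)=0$. If $v$ fails on channel $\kappa$, then the values $a_u(v)$ of the links on $\kappa$ sum to at least $1$. By Markov's inequality, if each other link $u$ uses $\kappa$ with probability $x_u$, then an attempt of $v$ on $\kappa$ satisfies

$$\Pr[\text{the attempt fails}]\le\sum_u a_u(v)\,x_u . \tag{1}$$

**Definition 1 (cf. [2,6]).** *Fix a constant $\gamma\in(0,1]$. A conflict graph is* $C$-independent *if every feasible set $L$ has a subset $L'$ with $|L'|\ge\gamma|L|$ such that $\sum_{v\in L'}a_u(v)\le C$ for all $u\in V$.*

We may assume $1\le C\le n$. Truncating the weights at $1$ only makes the condition easier to meet. The SINR model with uniform power satisfies it with $C=O(1)$ [2].

A *profile* $A=(A_v)_{v\in V}$ lists the set $A_v\subseteq K$ of channels available to each link. As in [6], the profiles $A^{(1)},A^{(2)},\dots$ of different slots are drawn independently from a fixed unknown distribution. Within a slot, we allow any joint distribution. Links have a common slot counter and private random bits.

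For each profile $A$, fix an optimal schedule $OPT(A)\subseteq V\times K$. This is a largest set of pairs $(v,\kappa)$ with $\kappa\in A_v$ in which each link occurs at most once and the links on each channel are feasible. We write

$$\mu=\mathbb E\,|OPT(A)|\qquad\text{and}\qquad OPT_T=\sum_{t=1}^T|OPT(A^{(t)})| ,$$

and we assume $\mu>0$. The number of successes of a protocol in $T$ slots is denoted by $W$.

Applying Definition 1 on each channel gives a subset $OPT'(A)\subseteq OPT(A)$ with

$$|OPT'(A)|\ge\gamma\,|OPT(A)|\qquad\text{and}\qquad\sum_{v:\,(v,\kappa)\in OPT'(A)}a_u(v)\le C\quad\text{for all }u,\kappa. \tag{2}$$

Let $o_{v,\kappa}=\Pr[(v,\kappa)\in OPT'(A)]$ and $\mu'=\sum_{v,\kappa}o_{v,\kappa}$. Taking expectations in (2) yields

$$\gamma\mu\le\mu'\le n\qquad\text{and}\qquad\sum_v a_u(v)\,o_{v,\kappa}\le C\quad\text{for all }u,\kappa. \tag{3}$$

### 2.2 Correlated Availabilities

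For a set $S$ with $\Pr[A_v=S]>0$, let $\varphi(u\mid v,S)$ be the total variation distance between the distribution of $A_u$ and its conditional distribution given $A_v=S$. For every function $g$ with values in $[0,p]$ we then have

$$\mathbb E[g(A_u)\mid A_v=S]\le\mathbb E[g(A_u)]+p\cdot\varphi(u\mid v,S). \tag{4}$$

**Definition 2.** *The availabilities are* $d$-correlated *if for every link $v$ and every nonempty set $S$ with $\Pr[A_v=S]>0$,*

$$\sum_{u\ne v}\max\{a_u(v),a_v(u)\}\cdot\varphi(u\mid v,S)\le d .$$

Each summand is at most $1$, and it vanishes if $A_u$ and $A_v$ are independent. Hence pairwise independent availabilities are $0$-correlated, and every distribution is $(n-1)$-correlated. As another example, suppose that primary users act independently, that each set $A_v$ is determined by at most $r$ of them, and that each of them affects at most $s$ links. Then $d\le rs$. The parameter can also be constant when all pairs are dependent, as long as correlation or interference decays fast enough.

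### 2.3 Two-Rate Learning

The protocol has parameters $1\le B\le D$, a horizon $T$, and an error probability $\delta\in(0,1)$. Let

$$H=\lceil16\ln(4T/\delta)\rceil,\qquad m=\lfloor T/(2H)\rfloor,\qquad h_0=\lceil\log_2T\rceil .$$

Note that $h_0\le H/4$ and $e^{-H/16}\le\delta/4$.

Link $v$ keeps a weight $y_{v,\kappa}\in\{1,\frac12,\frac14,\dots\}$ for each channel, initially $2^{-h_0}$. Write $y_v(S)=\sum_{\kappa\in S}y_{v,\kappa}$. To *play at scale $s$* with available set $S$, the link transmits on $\kappa\in S$ with probability

$$x^s_{v,\kappa}(S)=\frac{y_{v,\kappa}}{s+y_v(S)}$$

and stays silent with the remaining probability. For $\kappa\notin S$ we set $x^s_{v,\kappa}(S)=0$.

The *two-rate protocol* runs for $H$ phases. In each phase, every link does the following.

1. It plays at scale $D$ for $m$ *cautious* slots and records the outcomes of its attempts.
2. It plays at scale $B$ for $m$ *bold* slots and ignores the outcomes.
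3. It updates the weight of each channel $\kappa$. If more than half of its cautious attempts on $\kappa$ in this phase failed, it halves $y_{v,\kappa}$. Otherwise, including when there was no such attempt, it replaces $y_{v,\kappa}$ by $\min\{1,2y_{v,\kappa}\}$.

Links are silent in the fewer than $2H$ remaining slots. Each link stores $O(k)$ numbers and performs $O(k)$ operations per slot.

## 3 Convergence with Two-Rate Learning

We now state and prove the main result.

**Theorem 1.** *Let the conflict graph be $C$-independent and the availabilities be $d$-correlated. Suppose all links run the two-rate protocol with $D\ge64d$, and let $\alpha=B+CD/B$. With probability at least $1-\delta$,*

$$W\ge\frac{\gamma\,T\mu}{480\,\alpha}-2nkH\qquad\text{and}\qquad OPT_T\le2T\mu+nH .$$

*The choice $D=\max\{1,64d\}$ and $B=\min\{D,\sqrt{CD}\}$ gives $\alpha\le2C+16\sqrt{Cd}$. With this choice, the protocol is an $O(C+\sqrt{Cd})$-approximation with probability at least $1-\delta$ for every horizon $T\ge T_0$, where*

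$$T_0=O\!\left(\frac{\alpha nk}{\mu}\log\frac{\alpha nk}{\mu\delta}\right).$$

For independent links the choice is $D=B=1$, which requires no knowledge of the network.

The proof has two parts. Lemma 1 shows that a constant fraction of the cautious attempts succeed, up to an additive term. Lemma 2 shows that there are either many cautious attempts or many bold successes.

We use the following notation. With the weights of phase $h$ held fixed, let $q^h_{v,\kappa}=\mathbb E[x^D_{v,\kappa}(A_v)]$ be the probability that $v$ transmits on $\kappa$ in a cautious slot. Let $Q_h=\sum_{v,\kappa}q^h_{v,\kappa}$, and let $w_h$ be the expected number of successes in a bold slot. These quantities are determined by the history before phase $h$. We set

$$Q=m\sum_{h=1}^HQ_h\qquad\text{and}\qquad\widehat W=m\sum_{h=1}^Hw_h .$$

The actual numbers of successes in cautious and bold slots are $W_c$ and $W_b$, so $W=W_c+W_b$.

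We also need a standard tail bound. Let $X_1,\dots,X_N\in[0,L]$ be revealed one after the other, and let $\bar X_i$ be the conditional mean of $X_i$ given the past. Then each of the inequalities

$$\sum_iX_i\le2\sum_i\bar X_i+L\tau,\qquad\qquad\sum_i\bar X_i\le2\sum_iX_i+2L\tau \tag{5}$$

fails with probability at most $e^{-\tau}$. To see this, scale to $L=1$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp(\sum_i(X_i-2\bar X_i))$ and $\exp(\sum_i(\bar X_i/2-X_i))$ both have expectation at most $1$, and Markov's inequality applies.

**Lemma 1.** *With probability at least $1-\delta/4$, we have $Q\le12W_c+14nkH$.*

*Proof.* Call a triple $(v,\kappa,h)$ *bad* if $y_{v,\kappa}$ is halved at the end of phase $h$, and *good* otherwise. Split $Q=Q^++Q^-$, where $Q^+$ is the sum of $mq^h_{v,\kappa}$ over the good triples and $Q^-$ is the sum over the bad ones.

We first bound $Q^-$. Consider the potential

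$$\Phi=\sum_v\sum_{S\subseteq K}\Pr[A_v=S]\cdot\ln\left(1+\frac{y_v(S)}D\right).$$

It is nonnegative, and its initial value is at most $nk/T$. Let $y$ and $y'$ be the weights before and after the update in phase $h$. Using $\ln(1+z)\le z$, we get for all $v$ and $S$

$$\ln\frac{D+y'_v(S)}{D+y_v(S)}\le\frac{y'_v(S)-y_v(S)}{D+y_v(S)}\le\sum_{\kappa:\,(v,\kappa,h)\text{ good}}x^D_{v,\kappa}(S)-\frac12\sum_{\kappa:\,(v,\kappa,h)\text{ bad}}x^D_{v,\kappa}(S).$$

Multiply by $m\Pr[A_v=S]$ and sum over $S$, $v$, and $h$. The left side telescopes to $m$ times the total change of $\Phi$, which is at least $-nk$. Thus $-nk\le Q^+-Q^-/2$, and so

$$Q\le3Q^++2nk .$$

Next we bound $Q^+$. Let $N^h_{v,\kappa}$ be the number of cautious attempts of $v$ on $\kappa$ in phase $h$, and let

$$Z^h_{v,\kappa}=\max\{0,\;mq^h_{v,\kappa}/2-N^h_{v,\kappa}\} .$$

Then $mq^h_{v,\kappa}\le2N^h_{v,\kappa}+2Z^h_{v,\kappa}$. In a good triple, at least half of the attempts succeed. Therefore

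$$Q^+\le4W_c+2\sum_{v,\kappa,h}Z^h_{v,\kappa} .$$

Condition on the history before phase $h$. Then $N^h_{v,\kappa}$ is binomial with mean $mq^h_{v,\kappa}$. As in the proof of (5), $\mathbb E\exp(mq^h_{v,\kappa}/2-N^h_{v,\kappa})\le1$, and hence $\mathbb E\exp(Z^h_{v,\kappa})\le2$. Let $Z^h$ be the average of $Z^h_{v,\kappa}$ over all $nk$ pairs. Convexity gives $\mathbb E\exp(Z^h)\le2$, regardless of how the pairs depend on each other.

Iterating over the phases yields $\mathbb E\exp(\sum_hZ^h)\le2^H$. So $\sum_hZ^h\le2H$, except with probability $(2/e^2)^H\le\delta/4$. In this case $Q^+\le4W_c+4nkH$, and the lemma follows. $\square$

**Lemma 2.** *With probability at least $1-\delta/4$,*

$$\frac{mH\mu'}2\le B\,\widehat W+10\,\frac{CD}B\,Q .$$

We prepare the proof with three lemmas. The first shows that in cautious slots, correlation adds only a small constant to the risk of halving a weight. It is the only step in the proof of Theorem 1 that uses Definition 2.

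**Lemma 3.** *Given the history before phase $h$, the weight $y_{v,\kappa}$ is halved in this phase with probability at most $2\sum_ua_u(v)\,q^h_{u,\kappa}+\frac1{32}$.*

*Proof.* Let $f=\sum_ua_u(v)\,q^h_{u,\kappa}+d/D$. Given the profile, the links choose their actions independently. By (1), the probability that $v$ transmits on $\kappa$ and fails in a cautious slot is at most

$$\sum_{S\ni\kappa}\Pr[A_v=S]\;x^D_{v,\kappa}(S)\sum_ua_u(v)\,\mathbb E\big[x^D_{u,\kappa}(A_u)\mid A_v=S\big].$$

Since $x^D_{u,\kappa}\le1/D$, inequality (4) and Definition 2 bound the inner sum by $f$. So the whole expression is at most $q^h_{v,\kappa}f$.

The cautious slots of the phase are independent and identically distributed. Conditioned on $N\ge1$ attempts on $\kappa$, the expected number of failures among them is therefore at most $Nf$. By Markov's inequality, more than $N/2$ fail with probability at most $2f$. If $N=0$, the weight is not halved. The claim follows from $d/D\le1/64$. $\square$

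Next we show that the pairs used by the optimum have full weight much of the time, unless there are many cautious attempts. Let $G_h$ be the sum of $o_{v,\kappa}$ over all pairs that have $y_{v,\kappa}=1$ during phase $h$.

**Lemma 4.** *With probability at least $1-\delta/4$, we have $\sum_hG_h\ge H\mu'/2-8C\sum_hQ_h$.*

*Proof.* Let $J_h\in[0,\mu']$ be the sum of $o_{v,\kappa}$ over the pairs halved in phase $h$. By Lemma 3 and (3), its conditional mean is at most

$$2\sum_{u,\kappa}q^h_{u,\kappa}\sum_va_u(v)\,o_{v,\kappa}+\frac{\mu'}{32}\le2CQ_h+\frac{\mu'}{32}.$$

By (5) with $\tau=H/16$, with probability at least $1-\delta/4$ we have

$$\sum_hJ_h\le4C\sum_hQ_h+\frac{H\mu'}8 .$$

Consider a pair whose weight is halved $r$ times in total. The weight starts at $2^{-h_0}$ and never exceeds $1$, so it is doubled at most $h_0+r$ times. Every phase in which it is below $1$ ends with a halving or a doubling. Hence there are at most $h_0+2r$ such phases. Weighting this count by $o_{v,\kappa}$ and using $h_0\le H/4$, we obtain

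$$\sum_hG_h\ge(H-h_0)\mu'-2\sum_hJ_h\ge\frac{H\mu'}2-8C\sum_hQ_h .\qquad\square$$

A pair of full weight may still be used with probability only about $1/D$ in a cautious slot. The bold slots make up for this. The next lemma holds for each profile separately, so it is unaffected by correlation.

**Lemma 5.** *Fix any weights and any profile $A$. Let $G(A)$ be the number of pairs in $OPT'(A)$ that have weight $1$. Let $Q(A)$ be the expected number of attempts at scale $D$, and let $w(A)$ be the expected number of successes at scale $B$. Then*

$$G(A)\le B\,w(A)+2\,\frac{CD}B\,Q(A).$$

*Proof.* At scale $B$, link $v$ transmits with probability $t_v=y_v(A_v)/(B+y_v(A_v))$. Since $x^B_{v,\kappa}\le(D/B)\,x^D_{v,\kappa}$, we have $\sum_vt_v\le(D/B)\,Q(A)$.

Let $(v,\kappa)\in OPT'(A)$ have weight $1$, and put $I_{v,\kappa}=\sum_ua_u(v)\,x^B_{u,\kappa}(A_u)$. Link $v$ chooses $\kappa$ with probability $1/(B+y_v(A_v))=(1-t_v)/B$. By (1), it succeeds on $\kappa$ with probability at least

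$$\frac{(1-t_v)(1-I_{v,\kappa})}B\ge\frac{1-t_v-I_{v,\kappa}}B .$$

Sum this over all $G(A)$ such pairs. Each link occurs at most once, so the terms $t_v$ add up to at most $\sum_ut_u$. By (2), the terms $I_{v,\kappa}$ add up to at most $C\sum_{u,\kappa}x^B_{u,\kappa}(A_u)=C\sum_ut_u$. Hence $B\,w(A)\ge G(A)-(1+C)\sum_ut_u$. The claim follows from $1+C\le2C$. $\square$

*Proof (of Lemma 2).* Apply Lemma 5 with the weights of phase $h$ and average over the distribution of $A$. This gives $G_h\le Bw_h+2(CD/B)\,Q_h$. Sum over $h$, multiply by $m$, and combine with Lemma 4 to get

$$\frac{mH\mu'}2\le B\,\widehat W+2\,\frac{CD}B\,Q+8CQ .$$

Finally, $C\le CD/B$. $\square$

*Proof (of Theorem 1).* Apply (5) with $L=n$ and $\tau=H$. Each of the bounds $\widehat W\le2W_b+2nH$ and $OPT_T\le2T\mu+nH$ fails with probability at most $\delta/4$. So with probability at least $1-\delta$, both hold together with Lemmas 1 and 2. In this event,

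$$\frac{mH\mu'}2\le\alpha(2W_b+2nH)+10\alpha(12W_c+14nkH)\le\alpha(120W+142nkH).$$

Using $T\le2H(m+1)$ and (3), we conclude

$$\gamma T\mu\le2mH\mu'+2Hn\le\alpha(480W+570nkH),$$

which implies the bound on $W$.

Now take the stated choice of parameters. If $C\le D$, then $\alpha=2\sqrt{CD}\le2C+16\sqrt{Cd}$. Otherwise $\alpha=D+C\le2C$.

Finally, suppose $T\ge1920\,\alpha nkH/(\gamma\mu)$. Then $W\ge\gamma T\mu/(960\alpha)$ and $OPT_T\le3T\mu$, so $OPT_T=O(\alpha)\cdot W$. Since $H=O(\log(4T/\delta))$, this condition holds for all $T$ beyond a threshold $T_0$ of the stated order. $\square$

The parameters of the protocol can be removed by time sharing. The resulting factor is still $O(C)$ whenever $d=O(1)$.

**Corollary 1.** *There is a protocol that knows none of $n$, $C$, $d$, and $T$ and has the following property. For every $T$, with probability at least $1-\delta$,*

$$W\ge\Omega\!\left(\frac{OPT_T}{(C+\sqrt{Cd})\log^3(2+d)}\right)-O\big(nk\log(2T/\delta)\big).$$

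*Proof.* First suppose that $T$ is known. For all integers $0\le j\le i$, reserve a block of $\lfloor T/(2(i+1)^3)\rfloor$ slots. In each nonempty block, run the two-rate protocol with $D=2^i$ and $B=2^j$. The blocks have total length at most $T\pi^2/12<T$.

Take the smallest $i$ with $2^i\ge\max\{1,64d\}$ and the largest $j$ with $2^j\le\min\{2^i,\sqrt{C2^i}\}$. For this block, $\alpha=O(C+\sqrt{Cd})$ and $i+1=O(\log(2+d))$. Theorem 1 applied to it gives the claimed bound with $T\mu$ in place of $OPT_T$.

If $T$ is unknown, restart this scheme with horizons $1,2,4,\dots$. After $T$ slots, the last completed run has length at least $T/4$, and we count only its successes. The bound on $W$ uses three of the four events in the proof of Theorem 1. As the fourth event we take $OPT_T\le2T\mu+nH$ over all $T$ slots. $\square$

For the worst-case factor $O(\sqrt{Cn})$, Lemma 5 alone suffices, and no stochastic assumption is needed. We only require one shared random bit per slot, drawn after the profile is fixed.

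**Theorem 2.** *Suppose the links know $n$ and $C$ and share a fair coin. There is a protocol that achieves at least $\gamma\,|OPT(A)|/(16\sqrt{Cn})$ successes in expectation on every profile $A$.*

*Proof.* Set all weights to $1$, and let $D=2n$ and $B=\sqrt{Cn}$. The coin decides whether all links play at scale $D$ or at scale $B$. Let $w'(A)$ be the expected number of successes at scale $D$. By (1), an attempt at this scale fails with probability at most $n/D=1/2$, so $Q(A)\le2w'(A)$. Now (2) and Lemma 5 give

$$\gamma\,|OPT(A)|\le G(A)\le\sqrt{Cn}\,\big(w(A)+8w'(A)\big)\le16\sqrt{Cn}\cdot\frac{w(A)+w'(A)}2 .\qquad\square$$

## 4 Convergence with No-Regret Learning

The main theorem of [6] applies to every no-ordering-regret algorithm. We now extend it to correlated availabilities for this whole class, with guarantees in expectation.

As in [1,6], a link has utility $1$ for a success, $-1$ for a failure, and $0$ for silence. A *rule* maps each set $S\subseteq K$ to a channel in $S$ or to silence. An *ordering rule* is given by a possibly empty list of channels. It picks the first available channel on the list and is silent if there is none. The *regret* of $v$ against a rule is the expected total utility that the rule would earn against the actual actions of the other links, minus the expected total utility of $v$.

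The second part of the theorem addresses dense networks, where $d$ can be large because many links have identical availabilities. A *cell* is a set of links that always have the same available channels.

**Theorem 3.** *Let the conflict graph be $C$-independent, and let $R\ge0$.*

*(a) If the availabilities are $d$-correlated and each link has regret at most $R$ against every ordering rule, then*
$$\mathbb E[W]\ge\frac{\gamma T\mu}{1+4(C+d)}-nR .$$

*(b) Suppose $V$ is partitioned into cells, and the available set of each cell is pairwise independent of those of all but at most $c$ cells, counting the cell itself. If each link has regret at most $R$ against every rule, then*
$$\mathbb E[W]\ge\frac{\gamma T\mu}{1+4(c+1)C}-nR .$$

*Proof.* We use a smoothness argument of the kind known for Bayesian games [11]. In each case we choose a random rule of the permitted type for every link $v$. Let $z_{v,\kappa}(S)$ be the probability that it selects $\kappa$ on input $S$. We will ensure that, for a suitable $\Gamma$,

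$$\mathbb E[z_{v,\kappa}(A_v)]=o_{v,\kappa}\qquad\text{and}\qquad\sum_va_u(v)\,\mathbb E[z_{v,\kappa}(A_v)\mid A_u=S]\le\Gamma \tag{6}$$

for all links, all channels, and all nonempty $S$ with $\Pr[A_u=S]>0$.

Assume (6) for now. Fix a slot and the history before it, and let $x_{u,\kappa}(S)$ be the probability that link $u$ actually chooses $\kappa$ on input $S$. By (1) and (6), the expected utilities of the $n$ unilateral deviations to the random rules sum to at least

$$\mu'-2\sum_{u,\kappa}\mathbb E\Big[x_{u,\kappa}(A_u)\sum_va_u(v)\,z_{v,\kappa}(A_v)\Big]\ge\mu'-2\Gamma\sum_{u,\kappa}\mathbb E[x_{u,\kappa}(A_u)].$$

Let $N$ be the expected total number of attempts. The expected total utility of all links is $2\,\mathbb E[W]-N\le\mathbb E[W]$. Regret against silence gives $N\le2\,\mathbb E[W]+nR$. Regret against the random rules gives $\mathbb E[W]+nR\ge T\mu'-2\Gamma N$. Together these imply $\mathbb E[W]\ge T\mu'/(1+4\Gamma)-nR$. It remains to establish (6).

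For (a), fix $v$ and let $p(M)=\Pr[A_v\cap M\ne\emptyset]$. This function is monotone and submodular with $p(\emptyset)=0$. The vector $(o_{v,\kappa})_\kappa$ lies in the polymatroid

$$\Big\{z\ge0:\ \sum_{\kappa\in M}z_\kappa\le p(M)\text{ for all }M\subseteq K\Big\} .$$

By a theorem of Edmonds [9], each vertex of this polytope arises from a list $\kappa_1,\dots,\kappa_j$ by setting $z_{\kappa_i}=p(\{\kappa_1,\dots,\kappa_i\})-p(\{\kappa_1,\dots,\kappa_{i-1}\})$ and all other entries to $0$. These are exactly the probabilities with which the ordering rule of that list selects each channel. So some mixture of ordering rules satisfies the equation in (6). By (3), (4), and Definition 2, the inequality holds with $\Gamma=C+d$.

For (b), let $z_{v,\kappa}(S)=\Pr[(v,\kappa)\in OPT'(A)\mid A_v=S]$. All links of a cell condition on the same set. So by (2), each cell contributes at most $C$ to $\sum_va_u(v)\,z_{v,\kappa}(A_v)$, for every outcome. By (3), all cells that are independent of $A_u$ together contribute at most $C$ to the conditional expectation. Thus (6) holds with $\Gamma=(c+1)C$. $\square$

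The factor in (a) is tight. The instance of [6, Theorem 3] is $1$-independent and $(n-1)$-correlated, and it loses a factor of $n$ at zero ordering regret. Lemma 6 below shows that a factor of $\Omega(C)$ is necessary as well. So the no-ordering-regret property guarantees exactly $\Theta(C+d)$.

In (b), a link achieves $R=o(T)$ by running a separate no-external-regret algorithm for each set $S$ it encounters. The factor then does not depend on the size of the cells, but convergence may take time exponential in $k$.

## 5 Lower Bounds

We now show that the factors in Theorems 1 and 2 cannot be improved, the latter for constant $C$. We allow a very general class of protocols. The action of link $v$ in slot $t$ may be any function of $A_v^{(t)}$ and of common information that is independent of $A^{(t)}$. This information may include the instance, all random bits, and the complete history of all links. After conditioning on it, every link follows a deterministic rule. It therefore suffices to bound the expected number of successes of deterministic rules in a single slot.

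In all constructions, two links either *conflict*, meaning $b_u(v)=b_v(u)=2$, or do not interact. Definition 1 will hold with $\gamma=1$. We begin with the adaptation of the hidden-item distribution of [8].

**Theorem 4.** *For every $n$ there is a $1$-independent instance with $n$ links in which every protocol has at most $2\mu/\sqrt n$ expected successes per slot.*

*Proof.* Let all pairs of links conflict. Put $g=\lfloor\sqrt n\rfloor$ and $k=n+g$, and order the channels uniformly at random in each slot. The first $g$ channels are available to all links. Each of the other $n$ channels is private to one link, a different link for each channel. Then $\mu=n$.

The common channels carry at most $g$ successes. Given $A_v$, the private channel of $v$ is uniformly distributed among the $g+1$ elements of $A_v$. So $v$ picks it with probability at most $1/(g+1)$. The expected number of successes is at most $g+n/(g+1)\le2\sqrt n$. $\square$

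The next theorem gives the joint dependence on $C$ and $d$.

**Theorem 5.** *For all $C\ge1$ and $d\ge0$ there is a $C$-independent instance with $d$-correlated availabilities in which every protocol has $O\big(\mu/(C+\sqrt{Cd})\big)$ expected successes per slot. For $C\ge2$, a single channel suffices.*

We use two constructions. The first follows a well-known example for online selection under downward-closed constraints [4].

**Lemma 6.** *For every integer $c\ge1$ there is a $c$-independent single-channel instance with independent availabilities in which $\mu\ge(1-1/e)\,c$ and every protocol has at most one expected success per slot.*

*Proof.* Take $c^c$ groups of $c$ links, and let two links conflict if they are in different groups. Every feasible set lies within one group, so the graph is $c$-independent. Each link has the channel independently with probability $1/c$. With probability at least $1-1/e$, all links of some group have it. This gives the bound on $\mu$.

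Fix deterministic rules. Let $z_i\le1$ be the expected number of transmitting links in group $i$, and let $z=\sum_iz_i$. All links outside group $i$ are silent with probability at most $e^{-(z-z_i)}\le e^{1-z}$. So the expected number of successes is at most $ze^{1-z}\le1$. $\square$

The second construction hides a large feasible set among interfering links. The roles are assigned at random, so that no link can tell which role it has.

**Lemma 7.** *For all integers $r,\rho\ge1$ there is an $(r+1)$-independent single-channel instance with $2r\rho^2$-correlated availabilities in which every protocol has at most $3\mu/(r\rho)$ expected successes per slot.*

*Proof.* We first build a template. It consists of tuples of points, with one point in each of the coordinates $0,\dots,r$. Let $X=\mathbb Z_2^{[r]\times[\rho]}$ with unit vectors $e_{ij}$, and let $g=r\rho^2$.

- For $x\in X$ and $c\in[g]$, the *good* tuple $(x,c)$ has a point of its own in coordinate $0$. In coordinate $i\in[r]$ it has the point $(i,x,c)$.
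- For $z\in X$, $j\in[\rho]$, and $c\in[g]$, the *noisy* tuple $(z,j,c)$ has the *hub* $(z,j)$ in coordinate $0$. In coordinate $i\in[r]$ it has the point $(i,z+e_{ij},c)$.

There are $s=g|X|$ good tuples, and they are pairwise disjoint. The number of hubs is $\rho|X|=s/(r\rho)$. Each hub lies in $g$ tuples, and each point $(i,x,c)$ lies in $\rho+1$ tuples. Hence every tuple meets at most $r\rho+g-1$ others.

The good tuple $(x,c)$ meets exactly the $r\rho$ noisy tuples $N_{ij}=(x+e_{ij},j,c)$, and it shares its $i$-th point with $N_{ij}$. All remaining points of the tuples $N_{ij}$ are distinct and lie outside the good tuple. Indeed, the hubs $(x+e_{ij},j)$ are distinct. In a coordinate $i'\in[r]\setminus\{i\}$, the tuple $N_{ij}$ has the point $(i',x+e_{ij}+e_{i'j},c)$. For fixed $i'$, the vector $e_{ij}+e_{i'j}$ is nonzero and determines $(i,j)$.

*The instance.* Let $M$ be a sufficiently large integer. The links are the elements of $[M]^{r+1}$, and two distinct links conflict if they agree in some coordinate. A link conflicts with at most one member of a feasible set per coordinate. So the graph is $(r+1)$-independent.

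In each slot, label the points of the template independently and uniformly from $[M]$, conditioned on the event $\mathcal I$ that distinct points of the same coordinate receive distinct labels. For large $M$, this event has probability at least $1/2$ before conditioning. The labels turn each tuple into a link, and exactly these links have the channel. They conflict precisely when their tuples meet. In particular, $\mu\ge s$.

*Correlation.* Let $P$ be the number of tuples. By symmetry, each link has the channel with probability $P/M^{r+1}$. Each link conflicts with at most $(r+1)M^r$ others. The only nonempty set of channels is $K$, and

$$\varphi(u\mid v,K)\le\Pr[A_u=K\mid A_v=K]+\Pr[A_u=K].$$

Summing over the links $u$ that conflict with $v$ gives at most $(r\rho+g-1)+(r+1)P/M$. For large $M$, this is at most $r\rho+g\le2r\rho^2$.

*Performance.* Deterministic rules are described by the set $F\subseteq[M]^{r+1}$ of links that transmit whenever they have the channel. At most one noisy tuple per hub succeeds. So noisy tuples contribute at most $s/(r\rho)$ successes.

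A good tuple succeeds only if its label vector $\lambda$ is in $F$ while the label vectors of all $N_{ij}$ are not. We first bound the probability of this event without conditioning on $\mathcal I$. Among the links whose $i$-th coordinate is $\ell$, let $f_i(\ell)$ be the fraction that belongs to $F$. Given $\lambda$, the label vectors of the $N_{ij}$ are independent, and that of $N_{ij}$ is in $F$ with probability $f_i(\lambda_i)$. By the inequality of arithmetic and geometric means, the event has probability

$$\begin{aligned}
\mathbb E\Big[\mathbf 1_F(\lambda)\prod_{i=1}^r\big(1-f_i(\lambda_i)\big)^{\rho}\Big]
&\le\frac1r\sum_{i=1}^r\mathbb E\Big[\mathbf 1_F(\lambda)\big(1-f_i(\lambda_i)\big)^{r\rho}\Big]\\
&=\frac1r\sum_{i=1}^r\mathbb E\Big[f_i(\lambda_i)\big(1-f_i(\lambda_i)\big)^{r\rho}\Big]\le\frac1{r\rho}.
\end{aligned}$$

The equality follows by conditioning on $\lambda_i$. The last step uses $f(1-f)^N\le fe^{-Nf}\le1/N$.

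Conditioning on $\mathcal I$ at most doubles this probability. So good tuples contribute at most $2s/(r\rho)$ successes in expectation, and the total is at most $3s/(r\rho)\le3\mu/(r\rho)$. $\square$

*Proof (of Theorem 5).* If $d\le2C$, then $C+\sqrt{Cd}=O(C)$, and we apply Lemma 6 with $c=\lfloor C\rfloor$.

Now let $d>2C$, so that $C+\sqrt{Cd}=O(\sqrt{Cd})$. If $C<2$, we apply Theorem 4 with $n=\lfloor d\rfloor+1$. Otherwise we apply Lemma 7 with $r=\lfloor C\rfloor-1\ge C/3$ and $\rho=\lfloor\sqrt{d/(2r)}\rfloor\ge1$. Then $2r\rho^2\le d$ and $r\rho\ge\sqrt{rd/8}=\Omega(\sqrt{Cd})$. $\square$

The conflict graph of Theorem 4 is a unit-disk graph, but the construction needs many channels. Lemma 7 needs only one channel, but it uses a general conflict graph. It remains open whether geometric interference models with few channels admit a better dependence on $d$. It would also be interesting to remove the logarithmic factor in Corollary 1, and to attain the factor of Theorem 3(b) in time polynomial in $k$.
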